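# Hadamard-Diagonal Features with Discontinuous Nonlinearities: Each Block Gains a Factor $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a product of $b$ Hadamard-Diagonal blocks replaces a random rotation of $\mathbb R^d$ when a discontinuous map, such as a sign or a quantizer, is applied to its coordinates. For every fixed $b\ge2$, the worst-case bias relative to a uniformly random rotation has exact order $d^{-(b-1)/2}$. Earlier general bounds stop at $d^{-1/2}$. We then show that three blocks reproduce the fluctuations of a random rotation on every input. The root mean squared errors agree up to $O(1/d)$, and the error is asymptotically normal, with a Gaussian tail bound having the same variance. Two blocks do not suffice. In particular, the signs of $\mathbf{HD}_1\mathbf{HD}_2\mathbf{HD}_3$ estimate an angle $\theta$ with mean squared error asymptotic to $(\theta(\pi-\theta)-\sin^2\theta)/d$, which is below that of a dense Gaussian matrix.

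## 1 Introduction

Many methods for kernel approximation, hashing and vector compression rotate the data at random and then apply a nonlinear map to each coordinate. A dense rotation costs $O(d^2)$ time. The usual substitute, for $d$ a power of two, is
$$\mathbf W_b=\sqrt d\,\mathbf{HD}_1\mathbf{HD}_2\cdots\mathbf{HD}_b .$$
Here $\mathbf H$ is the normalized Walsh–Hadamard matrix and the $\mathbf D_j$ are independent diagonal matrices of uniform random signs. The cost is $O(bd\log d)$. We write $\mathbf W_\infty=\sqrt d\,\mathbf Q$, with $\mathbf Q$ Haar orthogonal, for the matrix being replaced.

Formally, let $\mathbf X\in\mathbb R^{d\times k}$ be a *frame*, meaning a matrix with orthonormal columns, whose span contains the inputs. Let $Y_i\in\mathbb R^k$ be the rows of $\mathbf W_b\mathbf X$. The estimators we study are
$$\hat K_b(f)=\frac1d\sum_i f(Y_i),\qquad f:\mathbb R^k\to\mathbb R .$$
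The Gaussian kernel corresponds to $f(y)=\cos(zy)$. Binary embedding [7] estimates the angle $\theta$ between $\mathbf x$ and $\mathbf x'$ by
$$\hat\theta_b=\frac\pi d\,\#\{i:\operatorname{sign}(\mathbf W_b\mathbf x)_i\ne\operatorname{sign}(\mathbf W_b\mathbf x')_i\},$$
with $\operatorname{sign}(0)=1$. In this case $k=2$, and $f$ is $\pi$ times the indicator of a double wedge.

Yu, Suresh, Choromanski, Holtmann-Rice and Kumar [23] built Structured Orthogonal Random Features (SORF) on $\mathbf W_3$. They bounded the bias for the cosine by $6z/\sqrt d$, and left tight variance and concentration bounds open. They also proposed $\mathbf W_3$ as a general replacement for Gaussian matrices, supported by an experiment with the sign map. Two questions arise from that proposal.

- Does the replacement preserve accuracy when $f$ jumps? The entries of $\mathbf W_b$ lie on a lattice, and a discontinuous map can detect this.
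- What does each block contribute? In [23], neither the bias bound nor the kernel experiments needed the third one.

We answer both. Section 3 shows that each block divides the worst-case bias by exactly $\sqrt d$, up to constants. Section 4 shows that three blocks are necessary and sufficient for the mean squared error of a random rotation, and proves Gaussian fluctuations. Section 5 applies the results to binary embedding and quantization.

## 2 Related Works

Randomized Hadamard transforms were popularized by Ailon and Chazelle [1], and three blocks were used for hashing in [2]. Choromanski, Rowland and Weller [10] computed the mean squared error of these products for linear estimators. For the sign map, the advantage of Haar orthogonal rows over independent rows is known [14, 10].

Closest to Section 3, Zilca and Mendelson [24] and Ben-Basat et al. [3] proved that a coordinate of $\mathbf W_2\mathbf x$ is approximately Gaussian for every unit $\mathbf x$. The latter obtain Kolmogorov distance $O(d^{-1/2})$. A bias of this size is as large as the standard deviation of $\hat K_\infty(f)$, so it does not determine the mean squared error. Other guarantees change the transform or the quantizer. Examples include Gaussian diagonals [9, 19], circulant matrices [12], and the recent constructions in [13, 17, 22]. We analyze $\mathbf W_b$ as it stands.

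| Source | Transform | Nonlinearity | Bias | Fluctuations |
|---|---|---|---|---|
| [23] | $\mathbf W_3$ | cosine | $O(d^{-1/2})$ | left open |
| [3] | $\mathbf W_2$ | thresholds, Lipschitz | $O(d^{-1/2})$ | – |
| [19] | Gaussian diagonal | cosine | $0$ | sub-Gaussian up to a logarithm |
| **This paper** | $\mathbf W_b$ | **all regular $f$** | $\boldsymbol{\Theta(d^{-(b-1)/2})}$ | **Haar variance for $b\ge3$** |

*Table 1. The first three biases are relative to a Gaussian matrix. The last is the worst case relative to $\mathbf W_\infty$. The two reference values differ by $O(1/d)$.*

Our proofs draw on several known ideas. Klartag and Sodin [16] showed that uniformly random coefficients improve the Berry–Esseen rate to $1/d$; our case $b=3$ is an analogue with Hadamard coefficients. The replacement of signs by sparse random vectors follows Kahn, Komlós and Szemerédi [15]. Related anticoncentration results for forms of degree two appear in [11, 18]. The polynomials in Lemma 1 are indexed by binary codes, as in the invariant theory of the Clifford group [20]. Our normal approximation for smooth $f$ is a second-order Poincaré argument [8, 21].

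## 3 Bias of Hadamard-Diagonal Features

We measure discontinuity by average oscillation, as in [4]. Let $\operatorname{osc}_\rho f(y)=\sup_{|y'-y|<\rho}|f(y')-f(y)|$.

**Definition 1.** A Borel function $f:\mathbb R^k\to\mathbb R$ is *$A$-regular* if $|f(y)|\le A(1+|y|)^A$ and
$$\int\operatorname{osc}_\rho f(y)\,(1+|y|)^{-A}\,dy\le A\rho\qquad(0<\rho\le1).$$

Polynomials and Lipschitz functions are regular. Indicators of convex sets are regular with $A$ depending only on $k$, since the $\rho$-neighborhood of a convex boundary meets each unit cube in volume $O_k(\rho)$. Sums and products of regular functions are regular. So the class contains ReLU features, quantizers with finitely many levels, and the function defining $\hat\theta_b$, uniformly in $\theta$.

**Theorem 1.** *Fix $b\ge2$, $k$ and $A$. There is $C$ such that for every $d$, every frame $\mathbf X$ and every $A$-regular $f$,*
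$$|\mathbb E\hat K_b(f)-\mathbb E\hat K_\infty(f)|\le C\,d^{-(b-1)/2}.$$
*The rate is attained by angle estimation: there is $c_b>0$ such that, for every $d\ge2$,*
$$\sup_{\mathbf x,\mathbf x'}|\mathbb E\hat\theta_b-\theta|\ge c_b\,d^{-(b-1)/2}.$$

The upper bound (Appendix C) treats low and high frequencies separately, with one lemma for each. Index coordinates by $\mathbb G=\mathbb F_2^{\log_2d}$, so that $H_{il}=\chi_i(l)/\sqrt d$ with $\chi_i(l)=(-1)^{\langle i,l\rangle}$. Low frequencies are governed by the even power sums $\sum_lu_l^{2j}$ of a unit vector $\mathbf u$. These forget the input at rate $1/d$ per block.

**Lemma 1.** *Let $J$ be a product of even power sums, of total degree $2q$. For unit vectors $\mathbf x,\mathbf x'$ and $n\ge0$,*
$$|\mathbb EJ(\mathbf{HD}_1\cdots\mathbf{HD}_n\mathbf x)-\mathbb EJ(\mathbf{HD}_1\cdots\mathbf{HD}_n\mathbf x')|\le(C_q/d)^n .$$

*Proof.* Draw $l_1,\dots,l_q\in\mathbb G$ independently with probabilities $x_l^2$. For a subspace $E\subseteq\mathbb F_2^q$, let $p_E(\mathbf x)$ be the probability that $\sum_ae_al_a=0$ for all $e\in E$. Then $0\le p_E\le1$, $p_{\{0\}}=1$, and $J$ is one of the $p_E$.

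Let $\mathbf u=\mathbf{HDx}$ with $\mathbf D=\operatorname{diag}(\delta)$. Then $\sum_l\chi_s(l)u_l^2=\sum_m\delta_m\delta_{m+s}x_mx_{m+s}$. Expanding the indicators of the equations in characters gives
$$p_E(\mathbf u)=d^{-\dim E}\sum\prod_{a=1}^q\delta_{m_a}\delta_{m_a'}x_{m_a}x_{m_a'} .$$
The sum runs over the tuples satisfying $\sum_ae_a(m_a+m_a')=0$ for all $e\in E^\perp$.

The product of signs has expectation $1$ if the $2q$ indices can be matched into equal pairs, and $0$ otherwise. Apply inclusion–exclusion over the matchings. Each term imposes one matching together with some homogeneous linear equations over $\mathbb F_2$, so it equals $\pm p_{E'}(\mathbf x)$ for some $E'$. Hence
$$\mathbb E\,p_E(\mathbf{HDx})=d^{-\dim E}\sum\pm p_{E'}(\mathbf x),$$
with at most $C_q$ terms. For $E=\{0\}$ the function is constant, and otherwise $d^{-\dim E}\le1/d$. Induction on $n$, for all $E$ simultaneously, proves the claim. ∎

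For the cosine only low frequencies matter, and the bias relative to $\mathbf W_\infty$ is $O(d^{-(b-1)})$; see (7). A jump also sees high frequencies.

Put $\eta=10^{-3}$. Call a frame $\mathbf V$ with rows $v_m$ *flat* if $\max_m|v_m|\le d^{-1/2+\eta}$, and let $\kappa=\kappa(\mathbf V)=d\sum_m|v_m|^4$. The first block applied to the input makes it flat with high probability, with $\mathbb E\kappa=O(1)$. The remaining blocks remove all high frequencies up to the lattice scale.

**Lemma 2** (Appendix B). *Fix $b\ge2$, $k$ and $N$. There is $c>0$ such that, for large $d$ and flat $\mathbf V$, each row $Y$ of $\mathbf W_{b-1}\mathbf V$ satisfies*
$$|\mathbb Ee^{\mathrm it\cdot Y}|\le d^{-N}\qquad\text{for}\quad d^\eta/2\le|t|\le c\,d^{(b-1)/2}/\sqrt\kappa .$$

The idea is to bound a dense layer of signs by a layer with only a few nonzero entries. The next Hadamard matrix spreads these entries over all coordinates, which lowers the frequency by a factor $\sqrt d$. This can be repeated once per block.

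*Proof of the lower bound in Theorem 1.* Put $\Delta=d^{-(b-1)/2}$. Let $\mathbf e_0,\mathbf e_1$ be distinct coordinate vectors, and let $(Y,Y')$ be a row of $\mathbf W_b[\mathbf e_0,\mathbf e_1]$. Then $Y\in\Delta\mathbb Z$.

The function $f(y)=y_2^2\mathbf 1\{|y_1|\le\Delta|y_2|\}$ is regular with an absolute constant. Its mean under $\mathbf W_\infty$ is at most $2\Delta$, by rotation invariance in the plane. The upper bound therefore gives $\mathbb Ef(Y,Y')\le C\Delta$, with $C\ge1$.

For $0<\alpha\le1$, the inputs $\mathbf e_0\pm\alpha\mathbf e_1$ have angle $\theta=2\arctan\alpha\ge\pi\alpha/2$. Let $P(\alpha)$ be the probability that their signs differ in this row, and let $\beta=\sup_\alpha|P(\alpha)-\theta/\pi|$. Letting $\alpha\to0$ shows that $\Pr(Y=0,\,Y'\ne0)\le\beta$.

Now take $\alpha=\omega\Delta$ with $\omega=1/(4C)$. A disagreement with $Y\ne0$ forces $\Delta\le|Y|\le\omega\Delta|Y'|$, and hence $f(Y,Y')\ge\omega^{-2}$. Thus
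$$\omega\Delta/2-\beta\le P(\alpha)\le\beta+C\omega^2\Delta ,$$
so $\beta\ge\omega\Delta/8$. ∎

## 4 Variance and Concentration

Let $\gamma(f)$ be the mean of $f$ under the standard Gaussian measure $\gamma$ on $\mathbb R^k$. Define
$$\sigma^2(f)=\gamma(f^2)-\gamma(f)^2-\frac12\Big\|\int f(y)(yy^T-\mathbf I)\,d\gamma(y)\Big\|_F^2 .$$
This is the Gaussian variance of $f$ with its Hermite component of degree two removed. In particular, $\sigma$ is a seminorm and $\sigma^2(f)\le\gamma(f^2)$.

**Theorem 2** (Appendices D and E). *Fix $k$ and $A$. There are $C,c>0$ such that the following hold for every $3\le b\le\infty$, every $d$, every frame $\mathbf X$ and every $A$-regular $f$. Write $\mathcal E(f)=\hat K_b(f)-\gamma(f)$.*

*(a) $|\mathbb E\,\mathcal E(f)|\le C/d$.*

*(b) $\big|\sqrt{\mathbb E\,\mathcal E(f)^2}-\sigma(f)/\sqrt d\,\big|\le C/d$.*

*(c) $\Pr\big(\sqrt d\,|\mathcal E(f)|>\lambda\sigma(f)+Cd^{-c}\big)\le Ce^{-\lambda^2/2}$ for $0\le\lambda\le d^c$.*

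*(d) $\big|\mathbb Ee^{\mathrm i\lambda\sqrt d\,\mathcal E(f)}-e^{-\lambda^2\sigma^2(f)/2}\big|\le Cd^{-c}$ for $|\lambda|\le d^c$.*

Since $b=\infty$ is included, part (b) compares three blocks directly with a random rotation. Part (d) is a central limit theorem. Applied to linear combinations, it gives joint normality for any fixed number of inputs and nonlinearities.

For $f(y)=\cos(zy)$ we have $\sigma^2(f)=\frac12\big((1-e^{-z^2})^2-e^{-z^2}z^4\big)$. This is the constant found for Haar features in [23], so Theorem 2 contains variance and concentration bounds for SORF.

For the angle, $\gamma(f)=\theta$ and $\gamma(f^2)=\pi\theta$. In coordinates centered on the wedge, the matrix in the definition of $\sigma^2$ is $\operatorname{diag}(\sin\theta,-\sin\theta)$. Therefore
$$\sigma^2(f)=\nu(\theta):=\theta(\pi-\theta)-\sin^2\theta .$$
Independent Gaussian rows give $\theta(\pi-\theta)$. At a right angle these constants are about $1.47$ and $2.47$. Two blocks can be much worse than either.

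**Theorem 3.** *There are inputs with $\theta=\pi/2+O(1/d)$ for which $(\mathbb E\hat\theta_2-\theta)^2=(4\pi+o(1))/d$.*

*Proof.* Take $\mathbf e_0\pm\alpha\mathbf e_1$ with $\alpha=1+1/(2d)$. Up to signs, a row of $\mathbf W_2[\mathbf e_0,\mathbf e_1]$ is $(S+S',S-S')/\sqrt d$, where $S,S'$ are independent sums of $d/2$ random signs. The two bits differ exactly when $|S+S'|<\alpha|S-S'|$. By integrality, this means $SS'\le0$ and $(S,S')\ne(0,0)$.

Let $p_0=\Pr(S=0)\sim2/\sqrt{\pi d}$. The probability of disagreement is
$$\tfrac12(1-p_0)^2+2p_0(1-p_0)=\tfrac12+p_0+O(1/d).$$
So the bias is asymptotic to $\pi p_0\sim2\sqrt{\pi/d}$. ∎

## 5 Applications to Binary Embedding and Quantization

Codes longer than $d$ are formed by concatenating independent copies of the transform.

**Corollary 1.** *Fix $b\ge3$. Let $\hat\theta$ average $m$ independent copies of $\hat\theta_b$, using $D=md$ bits. For all inputs,*
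$$\Big|\sqrt{\mathbb E(\hat\theta-\theta)^2}-\sqrt{\nu(\theta)/D}\Big|\le C\big((dD)^{-1/2}+d^{-(b-1)/2}\big).$$
*Moreover, take any $n$ inputs with $2\log(Cn^2/\delta)\le d^{2c}$. With probability at least $1-\delta$, all pairs satisfy*
$$|\hat\theta_b-\theta|\le\sqrt{2\nu(\theta)\log(Cn^2/\delta)/d}+Cd^{-1/2-c}.$$

*Proof.* By Theorem 2(a,b), one copy has standard deviation $\sqrt{\nu(\theta)/d}+O(1/d)$. Averaging divides this by $\sqrt m$. Since $\mathbb E\hat\theta_\infty=\theta$, Theorem 1 bounds the bias. The second claim follows from Theorem 2(c) by a union bound. ∎

The function $\nu(\theta)$ is comparable to $\min(\theta,\pi-\theta)$. With $d$ bits, the ratio of the mean squared errors of $\mathbf W_3$ and $\mathbf W_\infty$ thus tends to $1$ whenever $\min(\theta,\pi-\theta)\gg1/d$. For a fixed $\theta\in(0,\pi)$, the ratio tends to $1$ for all $D\ll d^{b-1}$.

For quantization, let $q$ be a fixed nondecreasing, nonconstant step function with finitely many steps. Encode a unit vector by $q(\mathbf W_b\mathbf x)$ and decode it as $\hat{\mathbf x}=\mathbf W_b^Tq(\mathbf W_b\mathbf x)/(\alpha_dd)$. Here $\alpha_d=\mathbb E[Yq(Y)]$ for a coordinate $Y$ of $\mathbf W_\infty\mathbf x$. By symmetry, this decoder is unbiased when $b=\infty$.

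**Corollary 2.** *For fixed $b\ge2$ and large $d$, every unit $\mathbf x$ satisfies $|\mathbb E\hat{\mathbf x}-\mathbf x|\le Cd^{-(b-1)/2}$.*

*Proof.* The numbers $\alpha_d$ converge to a positive limit. For any unit $\mathbf x'$, the product $\hat{\mathbf x}\cdot\mathbf x'$ equals $\hat K_b(f)$ with $f(y)=q(y_1)(y_1\cos\theta+y_2\sin\theta)/\alpha_d$. These functions are uniformly regular. Apply Theorem 1 and maximize over $\mathbf x'$. ∎

## 6 Conclusions

Each Hadamard-Diagonal block reduces the worst-case bias of a discontinuous estimator by a factor of order $\sqrt d$. The third block is the first at which this bias falls below the sampling error. From then on, the mean squared error is asymptotically that of a random rotation.

The constants are not explicit, the number $k$ of inputs is fixed, and the exponent $c$ in Theorem 2 is small. We have not determined the largest range in which the Gaussian tail bound holds.

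## Appendix A Smoothing

### A.1 Notation

Constants $C,c$ depend only on the parameters fixed in the statement being proved. We assume $d$ is large, since bounded $d$ is absorbed in the constants. A quantity is *negligible* if it is $O(d^{-N})$ for every $N$.

The product $t\cdot t'$ is bilinear, also for complex vectors, and $\Gamma(t)=e^{-t\cdot t/2}$. We write $g(y)=\int\hat g(t)e^{\mathrm it\cdot y}dt$, so that $\|\hat g\|_\infty\le(2\pi)^{-k}\|g\|_1$. The *spectrum* of $g$ is the support of $\hat g$.

Every frame has $\sum_mv_mv_m^T=\mathbf I$ and $\kappa\ge1$. A flat frame has $\kappa\le kd^{2\eta}$. For any frame $\mathbf X$, the entries of $\mathbf V=\mathbf{HDX}$ are Rademacher sums of variance $1/d$. The inequalities of Hoeffding and Khintchine give
$$\Pr(\mathbf V\text{ not flat})\le\tfrac12e^{-d^\eta},\qquad\mathbb E|v_m|^j\le C_jd^{-j/2},\qquad\mathbb E\kappa\le C.\tag{1}$$

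Let $\mathbf D_1=\operatorname{diag}(\varepsilon)$, and let $u_l$ be the rows of $\mathbf U=\mathbf{HD}_2\cdots\mathbf{HD}_b\mathbf X$. Then
$$Y_i=\sum_l\chi_i(l)\varepsilon_lu_l .$$
Multiplying $\varepsilon$ by a character translates the index $i$. So, given $\mathbf U$, the law of $(Y_i)_i$ is translation invariant. Each $Y_i$ has conditional tail $\Pr(|Y_i|>x\mid\mathbf U)\le2ke^{-x^2/(2k)}$ and conditional characteristic function $\Phi(t)=\prod_l\cos(u_l\cdot t)$.

Put $Q_j=\sum_l|u_l|^j$. For complex $|w|\le1/2$ we have $|\log\cos w+w^2/2|\le|w|^4$. Hence, for flat $\mathbf U$ and complex $|t|\le d^{1/5}$,
$$|\Phi(t)/\Gamma(t)-1|\le2|t|^4Q_4\le2.\tag{2}$$

We replace $f$ by $f\cdot\mathbf 1\{|y|\le\Lambda\}$, where $\Lambda=d^{c_0}$ and $c_0>0$. The new function is regular with a constant depending only on $k$ and $A$. By the tail bound, this changes $\gamma(f)$, $\sigma(f)$ and the estimator (in $L^2$) negligibly. The estimator is unchanged outside an event of probability $2kde^{-\Lambda^2/(2k)}$.

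Below, finitely many bounds of the form $C\Lambda^C$ occur, with $C$ independent of $c_0$. We choose $c_0$ so that they are all at most $M:=d^{\eta/16}$.

### A.2 Two lemmas

Fix a smooth even $\zeta:\mathbb R^k\to[0,1]$, equal to $1$ for $|t|\le1/2$ and to $0$ for $|t|\ge1$. Let $\psi$ be the real Schwartz function with $\int\psi(w)e^{\mathrm it\cdot w}dw=\zeta(t)$. Put
$$f_\rho(y)=\int f(y-\rho w)\psi(w)\,dw,\qquad\zeta_0(t)=\zeta(d^{-\eta}t).$$
Thus $\hat f_\rho(t)=\hat f(t)\zeta(\rho t)$. Let $\|g\|_*=\int|g(y)|(1+|y|)^{-A-k-1}dy$.

**Lemma 3.** *For $0<\rho\le1$ there is a continuous $h_\rho\ge|f-f_\rho|$, with spectrum in $|t|\le2/\rho$, such that*
$$|f_\rho(y)|+h_\rho(y)\le C\min(1+|y|,\Lambda)^C,\qquad\|h_\rho\|_*\le C\rho,\qquad\|h_\rho\|_1\le C\Lambda^C\rho .$$
*In particular, $\gamma(h_\rho)+\gamma(h_\rho^2)\le C\rho$.*

*Proof.* Regularity and the support condition give, for every $r>0$,
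$$\|\operatorname{osc}_rf\|_*\le Cr(1+r)^C,\qquad\|\operatorname{osc}_rf\|_1\le C\Lambda^Cr(1+r)^C .$$
Let $o(y)=\int\operatorname{osc}_{\rho(|w|+2)}f(y)\,|\psi(w)|\,dw$. Then $|f-f_\rho|(y)\le2o(y')$ whenever $|y'-y|\le\rho$. Take
$$h_\rho(y)=2\int o(y-\rho w)\psi(w)^2dw\Big/\int_{|w|\le1}\psi(w)^2dw .$$
This is a majorant with the required spectrum. The bounds follow from the rapid decay of $\psi$ and the inequality $1+|y+y'|\le(1+|y|)(1+|y'|)$. ∎

**Lemma 4.** *Let $e$ be entire, with $|e(t)|\le\delta(1+|t|)^C|\Gamma(t)|$ for complex $|t|\le2d^\eta$. Then for $g\in L^1$,*
$$\Big|\int\hat g\,\zeta_0\,e\,dt\Big|\le C'\delta\|g\|_* .$$
*The same holds in two variables $t,t'$, with $\hat g$, $\zeta_0$, $\Gamma$ replaced by their tensor squares and $\|g\|_*$ by $\|g\|_*^2$.*

*Proof.* Cauchy's estimates on unit polydiscs bound each derivative of $\zeta_0e$ by a constant times $\delta e^{-|t|^2/4}$. So the Fourier transform of $\zeta_0e$ is $O(\delta(1+|y|)^{-N})$ for every $N$. Apply Fubini's theorem. ∎

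## Appendix B Proof of Lemma 2

For $\tau=(\tau_l)_{l\in\mathbb G}$ with $\tau_l\in\mathbb R^k$, put $\Pi(\mathbf V,\tau)=\prod_l|\cos(v_l\cdot\tau_l)|$. Call $\tau$ *$(a,p)$-spread* if
$$\sum_l|\tau_l|^2=da^2>0,\qquad\max_l|\tau_l|^2\le pa^2 .$$
In that case $L=\{l:|\tau_l|\ge a/2\}$ has at least $3d/(4p)$ elements.

**Lemma 5.** *Let $\tau$ be $(a,p)$-spread, and let $j$ be an integer with $1\le j\le|L|/12$. Let $\xi=\sum_{r=1}^{2j}s_r\mathbf e_{l_r}$, with independent uniform signs $s_r$ and indices $l_r\in L$. Put*
$$\tau^\xi_m=2d^{-1/2}\sum_l\xi_l\chi_l(m)\tau_l .$$
*Then for every frame $\mathbf V$,*
$$\mathbb E\,\Pi(\mathbf{HDV},\tau)\le(3/4)^{|L|/2}+\mathbb E_\xi\,\Pi(\mathbf V,\tau^\xi).\tag{3}$$
*Moreover, $\Pr(\xi=0)\le(2j/|L|)^j$. If $\xi\ne0$, then $\tau^\xi$ is $(a',16j^2p)$-spread, where*
$$a/\sqrt d\le a'\le\max_m|\tau_m^\xi|\le4j\sqrt p\,a/\sqrt d.\tag{4}$$

*Proof.* Let $x_l=(\mathbf{HDV})_l\cdot\tau_l$ and $Z=|L|^{-1}\sum_{l\in L}\cos2x_l$. By the AM–GM inequality,
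$$\prod_l|\cos x_l|\le\Big(\frac{1+Z}2\Big)^{|L|/2}\le(3/4)^{|L|/2}+Z^{2j}.$$
The last step uses $(1+Z)/2\le Z^{1/3}$ on $[1/2,1]$. With $\mathbf D=\operatorname{diag}(\delta)$,
$$Z^{2j}=\mathbb E_\xi\exp\Big(2\mathrm i\sum_l\xi_lx_l\Big)=\mathbb E_\xi\exp\Big(\mathrm i\sum_m\delta_m\,v_m\cdot\tau_m^\xi\Big).$$
Averaging over $\delta$ proves (3).

If $\xi=0$, the indices match into equal pairs. This has probability at most $(2j-1)!!\,|L|^{-j}$. Otherwise, Parseval's identity gives $a'^2=\frac4d\sum_l\xi_l^2|\tau_l|^2\ge a^2/d$. The upper bound in (4) follows from $\|\xi\|_1\le2j$. ∎

**Lemma 6.** *Let $\mathbf V$ be flat, and let $\tau$ be $(a,p)$-spread with $a\ge d^{1/2-2\eta}$ and $p\le d^\eta$.*

*(i) If $a\le d^{3/4}$, then $\mathbb E\,\Pi(\mathbf{HDV},\tau)\le e^{-d^\eta}$.*

*(ii) For fixed $p$ and $N$ there is $c>0$ such that $\mathbb E\,\Pi(\mathbf{HDV},\tau)\le d^{-N}$ whenever $a\le cd/\sqrt\kappa$.*

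*Proof.* We show that, if $1\le j\le d^{1/8}$ and $6j\sqrt{p\kappa}\,a\le d$, then
$$\mathbb E_\xi\,\Pi(\mathbf V,\tau^\xi)\le d^{-j/4}+e^{-ja^2/(8d)}.\tag{5}$$
With (3), the choice $j=\lfloor d^{1/8}\rfloor$ gives (i). For $a>d^{3/4}$, the choice $j=\lceil4N\rceil+4$ gives (ii).

Let $\mathcal M=\{m:|v_m|^2\le2\kappa/d\}$ and $T_s=\sum_{m\in\mathcal M}\chi_s(m)v_mv_m^T$. The other rows have total squared norm at most $1/2$, so $T_0\succeq\mathbf I/2$. Parseval's identity gives $\sum_s\|T_s\|_F^2\le\kappa$.

Define $\beta_l\in\mathbb R^{\mathcal M}$ by $\beta_l(m)=d^{-1/2}\chi_l(m)\,v_m\cdot\tau_l$. Then
$$\beta_l\cdot\beta_{l'}=\tau_l^TT_{l+l'}\tau_{l'}/d,\qquad|\beta_l|^2\ge a^2/(8d)\quad(l\in L).$$
Put $\beta=\sum_rs_r\beta_{l_r}$. For $m\in\mathcal M$ we have $v_m\cdot\tau_m^\xi=2\beta(m)$, and by (4) this has modulus at most $1$. Since $|\cos x|\le e^{-x^2/2}$ on $[-1,1]$,
$$\Pi(\mathbf V,\tau^\xi)\le e^{-2|\beta|^2}.$$

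Call $l,l'$ *linked* if $\|T_{l+l'}\|>1/(64pj)$. Each index is linked to at most $(64pj)^2\kappa$ indices, itself included. Unlinked indices satisfy $|\beta_l\cdot\beta_{l'}|\le a^2/(64jd)$.

Let $I$ be the set of $r$ for which $l_r$ is linked to no $l_{r'}$ with $r'\ne r$. Expand $|\beta|^2$ and discard the squared norm of the sum outside $I$. This gives
$$|\beta|^2\ge\sum_{r\in I}\Big(|\beta_{l_r}|^2-2\sum_{r'\ne r}|\beta_{l_r}\cdot\beta_{l_{r'}}|\Big)\ge\frac{|I|a^2}{16d}.$$

It remains to bound $\Pr(|I|<j)$. On this event, either at least $j/2$ of the $l_r$ are linked to an earlier one, or at least $j/2$ are linked to a later one. Given the earlier indices, a link to one of them has probability at most $Cj^3p^3\kappa/d\le d^{-1/2}/64$. The same holds in reverse order. Hence
$$\Pr(|I|<j)\le2\cdot4^j(d^{-1/2}/64)^{j/2}\le d^{-j/4},$$
which proves (5). ∎

*Proof of Lemma 2.* Let $\tau_l=t$ for all $l$. The characteristic function has modulus at most $\mathbb E\,\Pi(\mathbf{HD}_2\cdots\mathbf{HD}_{b-1}\mathbf V,\tau)$. We bound this by induction on $b$, for all $N$ simultaneously.

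For $b=2$ and $|t|\le\sqrt{d/(2\kappa)}$, the rows in $\mathcal M$ give $\Pi(\mathbf V,\tau)\le e^{-|t|^2/4}$.

Let $b\ge3$. By (1), $\mathbf{HD}_{b-1}\mathbf V$ is flat except with negligible probability. The induction hypothesis therefore covers $|t|\le c'd^{(b-2)/2-\eta}$.

For larger $|t|$, apply Lemma 5 a total of $b-3$ times, with a fixed $j>N+1$. Up to an error $O(d^{-N-1})$, we are left with averages of $\mathbb E\,\Pi(\mathbf{HD}_{b-1}\mathbf V,\tau')$. Here $\tau'$ is $(a,p)$-spread, with $p$ bounded and
$$|t|\,d^{-(b-3)/2}\le a\le C|t|\,d^{-(b-3)/2}.$$
Thus $d^{1/2-2\eta}\le a\le Ccd/\sqrt\kappa$. For small $c$, Lemma 6(ii) applies with $N+1$. ∎

## Appendix C Proof of the Upper Bound in Theorem 1

The matrix $\mathbf W_b\mathbf Q$ has the law of $\mathbf W_\infty$. It therefore suffices to compare $\mathbb Ef(Y_0)$ for two arbitrary frames $\mathbf X,\mathbf X'$.

**High frequencies.** Condition on a flat $\mathbf V=\mathbf{HD}_b\mathbf X$. Take $c$ from Lemma 2 with $N=kb+b+1$, and put
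$$\rho=2\sqrt\kappa/(c\,d^{(b-1)/2}),\qquad\rho_0=d^{-\eta}.$$
The functions $\hat f_\rho-\hat f_{\rho_0}$ and $(1-\zeta_0)\hat h_\rho$ are bounded by $d$. They are supported in the range of Lemma 2, which has volume $O(d^{kb})$. So their integrals against the characteristic function of $Y_0$ are $O(d^{-b})$.

For $\zeta_0\hat h_\rho$, apply Lemma 4 to $e(t)=\mathbb E[\Phi(t)\mathbf 1\{\mathbf U\text{ flat}\}\mid\mathbf V]$. By (2), $|e|\le3|\Gamma|$. This part contributes $O(\|h_\rho\|_*)=O(\rho)$, and non-flat $\mathbf U$ contributes negligibly.

Since $|f-f_\rho|\le h_\rho$, we obtain $|\mathbb E[(f-f_{\rho_0})(Y_0)\mid\mathbf V]|\le C\rho$. Averaging over $\mathbf V$ with (1) gives
$$\mathbb Ef(Y_0)=\int\hat f\,\zeta_0\,e_{\mathbf X}\,dt+O(d^{-(b-1)/2}),\qquad e_{\mathbf X}(t):=\mathbb E[\Phi(t)\mathbf 1\{\mathbf U\text{ flat}\}].\tag{6}$$

**Low frequencies.** Expand
$$\Phi(t)/\Gamma(t)=\prod_l\cos(u_l\cdot t)\,e^{(u_l\cdot t)^2/2}=\sum_{q\ge0}J_q(\mathbf Ut).$$
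Each $J_q$ is homogeneous of degree $2q$. It is a linear combination of products of even power sums, with coefficients independent of $d$.

Let $t$ be complex with $|t|\le2d^\eta$. For flat $\mathbf U$, inequality (2) and Cauchy's estimate bound the sum over $q\ge3b$ by $C(|t|d^{-1/5})^{6b}$. For $q<3b$ we have $|J_q(\mathbf Ut)|\le C|t|^{2q}$ for every $\mathbf U$, so the flatness indicator can be dropped at negligible cost.

Consider the difference between the values of $\mathbb EJ_q(\mathbf Ut)$ for $\mathbf X$ and for $\mathbf X'$. It is a form of degree $2q$ in $k$ variables. By Lemma 1 with $n=b-1$, it is $O(d^{-(b-1)})$ on the real unit sphere. By equivalence of norms, it is $O(d^{-(b-1)}|t|^{2q})$ on $\mathbb C^k$. Hence
$$|e_{\mathbf X}(t)-e_{\mathbf X'}(t)|\le Cd^{-(b-1)}(1+|t|)^C|\Gamma(t)|\qquad(|t|\le2d^\eta).\tag{7}$$
Lemma 4 and (6) complete the proof. ∎

## Appendix D Proof of Theorem 2(a,b)

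It suffices to prove Theorem 2 for $b=3$. Further blocks, or an independent Haar matrix, only replace $\mathbf X$ by a random frame. In this appendix and the next, we condition on a flat $\mathbf V=\mathbf{HD}_3\mathbf X$ until the last step. Write $\mathbf D_2=\operatorname{diag}(\delta)$.

### D.1 Several rows

The conditional cross-covariance of $Y_0$ and $Y_s$ is
$$R_s=\sum_l\chi_s(l)u_lu_l^T=\sum_m\delta_m\delta_{m+s}v_mv_{m+s}^T .$$
For $s\ne0$, its entries are Rademacher sums over the disjoint pairs $\{m,m+s\}$. Their variances are at most $2n_s$, where $n_s=\sum_m|v_m|^2|v_{m+s}|^2$. We have $n_s\le\kappa/d$ and $\sum_sn_s=k^2$.

Let $\Omega$ be the event that $\mathbf U$ is flat and $\|R_s\|\le d^{-1/2+2\eta}$ for all $s\ne0$. By the inequalities of Hoeffding and Khintchine,
$$\Pr(\Omega^c)\le e^{-d^\eta},\quad\sum_{s\ne0}\mathbb E\|R_s\|^4\le\frac{C\kappa}d,\quad\mathbb EQ_4\le\frac Cd,\quad\mathbb EQ_4^2\le k\,\mathbb EQ_6\le\frac C{d^2}.\tag{8}$$

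**Lemma 7.** *Let $\varphi(t)$, $t\in\mathbb R^{kp}$, be the joint characteristic function of $p\le d^\eta$ distinct rows. Then*
$$|\varphi(t)|\le e^{-|t|^2/4}+e^{-d^\eta}\qquad(|t|\le d^{3/4}).$$
*For $p\le2$ and fixed $N$, there is $c>0$ such that $|\varphi(t)|\le d^{-N}$ for $d^\eta/2\le|t|\le cd/\sqrt\kappa$.*

*Proof.* For rows $i_1,\dots,i_p$, put $\tau_l=\sum_r\chi_{i_r}(l)t_r$. This is $(|t|,p)$-spread, and $|\varphi(t)|\le\mathbb E\,\Pi(\mathbf U,\tau)$. Lemma 6 covers $|t|\ge d^{1/2-2\eta}$. For smaller $|t|$, on $\Omega$ we have $|u_l\cdot\tau_l|\le1$ and
$$\sum_l(u_l\cdot\tau_l)^2=|t|^2+\sum_{r\ne r'}t_r^TR_{i_r+i_{r'}}t_{r'}\ge|t|^2/2 .$$
So $\Pi(\mathbf U,\tau)\le e^{-|t|^2/4}$ on $\Omega$. ∎

Define the entire function
$$\Psi(t,t')=\sum_{s\ne0}\Big(\mathbb E[e^{\mathrm it\cdot Y_0+\mathrm it'\cdot Y_s}\mid\mathbf U]-\Phi(t)\Phi(t')\Big).$$

**Lemma 8.** *Let $t,t'$ be complex with $|t|,|t'|\le2d^\eta$, and put $\vartheta=1+|t|+|t'|$. On $\Omega$,*
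$$\frac{\Psi(t,t')}{\Gamma(t)\Gamma(t')}=t\cdot t'-d(u_0\cdot t)(u_0\cdot t')-\tfrac12(t\cdot t')^2+O(\vartheta^Cd^{-1/3}).\tag{9}$$
*Moreover,*
$$\frac{\mathbb E[\mathbf 1_\Omega\Psi(t,t')]}{\Gamma(t)\Gamma(t')}=-\tfrac12(t\cdot t')^2+O(\vartheta^C\kappa/d).\tag{10}$$

*Proof.* Work on $\Omega$. Put
$$w_l=\tan(u_l\cdot t)\tan(u_l\cdot t'),\qquad r_s=\sum_l\chi_s(l)w_l,\qquad P=\sum_lw_l^2 .$$
The addition formula for the cosine gives
$$\Psi=\Phi(t)\Phi(t')\sum_{s\ne0}\Big(\prod_l(1-\chi_s(l)w_l)-1\Big).$$
We have $w_l=(u_l\cdot t)(u_l\cdot t')+O(\vartheta^4|u_l|^4)$. Hence $r_s=t^TR_st'+O(\vartheta^4Q_4)$ and $P=O(\vartheta^4Q_4)$.

For $s\ne0$ this gives $|r_s|\le C\vartheta^2d^{-1/2+2\eta}$. The product equals $\exp(-r_s-P/2+O(\vartheta^6Q_6))$, which is
$$1-r_s+\tfrac12(r_s^2-P)+\big(\tfrac12r_sP-\tfrac16r_s^3\big)+O(|r_s|^4+|P|^2+\vartheta^6Q_6).\tag{11}$$
Orthogonality of characters gives the exact identities
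$$\sum_{s\ne0}r_s=dw_0-r_0,\qquad\sum_{s\ne0}(r_s^2-P)=P-r_0^2 .$$
The cubic terms and remainders in (11) sum to $O(\vartheta^Cd^{-1/2+6\eta})$. Since $R_0=\mathbf I$, inequality (2) now gives (9).

For (10), fix $s\ne0$ and choose $j$ with $\chi_s(j)=-1$. The substitution $\delta_m\mapsto\chi_j(m)\delta_m$ preserves the law of $\delta$ and sends $u_l$ to $u_{l+j}$. It fixes $\Omega$, $\Phi$ and $P$, and reverses the sign of $r_s$. So the terms of (11) that are odd in $r_s$ contribute zero in expectation.

By (8), the remainders have total expectation $O(\vartheta^C\kappa/d)$. By (2) and (8), the term $(P-r_0^2)/2$ contributes $-\frac12(t\cdot t')^2+O(\vartheta^C/d)$. ∎

### D.2 The mean squared error

Take $c$ from Lemma 7 with $N=2k+6$, and put $\rho=4\sqrt\kappa/(cd)$. Let $g$ be $f_\rho$ or $h_\rho$. The functions $g$ and $g^2$ have $L^1$ norm at most $d$. Their spectra, and that of $g\otimes g$, lie within radius $cd/\sqrt\kappa$.

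Split the Fourier integral for $\mathbb Eg(Y_0)$ using $\zeta_0$. Lemma 7 handles the high part. Lemma 4 with (2) and (8) handles the low part. The same applies to $g^2$, because the proof of Lemma 4 allows any polynomial weight. Thus
$$\mathbb Eg(Y_0)=\gamma(g)+O(1/d),\qquad\mathbb Eg(Y_0)^2=\gamma(g^2)+O(1/d).\tag{12}$$

By translation invariance,
$$d\,\mathbb E\,\mathcal E(g)^2=\mathbb E(g(Y_0)-\gamma(g))^2+\iint\hat g(t)\hat g(t')\,\Xi(t,t')\,dt\,dt',$$
where
$$\begin{aligned}\Xi(t,t')&=\sum_{s\ne0}\mathbb E\big[(e^{\mathrm it\cdot Y_0}-\Gamma(t))(e^{\mathrm it'\cdot Y_s}-\Gamma(t'))\big]\\&=\mathbb E\big[\Psi(t,t')+(d-1)(\Phi-\Gamma)(t)\,(\Phi-\Gamma)(t')\big].\end{aligned}$$

Split this integral using $\zeta_0(t)\zeta_0(t')$. In the high part, one of $|t|,|t'|$ exceeds $d^\eta/2$. Expanding the first expression and using Lemma 7 gives $\Xi=O(d^{1-N})$. So this part is $O(d^{-3})$.

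In the low part, we may insert $\mathbf 1_\Omega$ in the second expression at negligible cost. By (2), (8) and (10), the result is
$$\Gamma(t)\Gamma(t')\big(-\tfrac12(t\cdot t')^2+O(\vartheta^C\kappa/d)\big),$$
also for complex arguments. Lemma 4 bounds the contribution of the error by $O(\kappa/d)$. Up to a negligible amount, the main term integrates to $-\frac12\|\gamma(\nabla^2g)\|_F^2$. Gaussian integration by parts and (12) now give
$$\mathbb E\,\mathcal E(g)^2=\sigma^2(g)/d+O(\kappa/d^2).\tag{13}$$

Apply (13) to $h_\rho$ and use Lemma 3. In $L^2$ norm,
$$\|\mathcal E(f)-\mathcal E(f_\rho)\|_2\le\|\hat K_3(h_\rho)\|_2+\gamma(h_\rho)\le C\big(\rho+\sqrt{\rho/d}+\sqrt\kappa/d\big)\le C\sqrt\kappa/d .$$
Also $|\sigma(f)-\sigma(f_\rho)|\le C\sqrt\rho$. Therefore (12) and (13), applied to $f_\rho$, prove (a) and (b) conditionally on $\mathbf V$, with error $C\sqrt\kappa/d$.

Finally, average over $\mathbf V$, using $\mathbb E\kappa\le C$ and Minkowski's inequality. Non-flat $\mathbf V$ has negligible probability, and on that event the conditional second moment is bounded. ∎

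## Appendix E Proof of Theorem 2(c,d)

Put $B=d^{\eta/2}=M^8$, $\rho=d^{-2/3}$, $g=f_{1/B}$ and $h=f_\rho-g$.

### E.1 Removing the discontinuities

Let $p$ be the largest even integer at most $M$. Take $\ell\le p$ distinct rows, and continuous integrable functions $g_1,\dots,g_\ell$ with spectra in $|t|\le2p/\rho$. Their joint spectrum lies in $|t|\le d^{3/4}$. Fourier inversion and Lemma 7 give
$$\Big|\mathbb E\prod_rg_r(Y_{i_r})\Big|\le\big(\pi^{-k\ell/2}+d^{kp}e^{-d^\eta}\big)\prod_r\|g_r\|_1\le2\prod_r\|g_r\|_1.\tag{14}$$
If some $\hat g_r$ vanishes on $|t|\le B/2$, the same calculation improves the factor $2$ to $2e^{-B}$. This applies when $g_r=h$.

By Lemma 3, $\|h^j\|_1\le M^j/B$ and $\|h_\rho^j\|_1\le M^j\rho$ for $j\ge1$. Expand the $p$th moment and group tuples by their pattern of equal indices. There are at most $p^p$ patterns. If a pattern has more than $p/2$ distinct indices, then some index occurs only once. Thus
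$$\mathbb E\Big(\sum_ih(Y_i)\Big)^p\le2(pM)^p\big((d/B)^{p/2}+d^pe^{-B}\big),\qquad\mathbb E\Big(\sum_ih_\rho(Y_i)\Big)^p\le2(pM\,d\rho)^p .$$
After division by $\sqrt d$, both sums have $L^p$ norm $O(B^{-1/4})$. Moreover, $\gamma(h)$ is negligible and $\gamma(h_\rho)\le C\rho$. Markov's inequality and Lemma 3 give
$$\Pr\big(\sqrt d\,|\mathcal E(f)-\mathcal E(g)|>CB^{-1/4}\big)\le2e^{-p},\qquad|\sigma(f)-\sigma(g)|\le CB^{-1/2}.\tag{15}$$

### E.2 The smooth part

Fix $\mathbf U\in\Omega$. In this subsection, expectations are over $\varepsilon$ only. Let $\mu=\gamma(\nabla g)=\int yg(y)\,d\gamma$, so that $|\mu|\le C$. Put $\tilde g(y)=g(y)-\mu\cdot y$ and
$$S=\frac1{\sqrt d}\sum_i\mu\cdot Y_i=\sqrt d\,\varepsilon_0\,\mu\cdot u_0,\qquad F=\frac1{\sqrt d}\sum_i\big(\tilde g(Y_i)-\mathbb E\tilde g(Y_i)\big).$$
The derivatives of $\tilde g$ of orders one to four are bounded by $CMB^4\le d^{3\eta}$.

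**Derivatives.** Write $\partial_lF=(F|_{\varepsilon_l=1}-F|_{\varepsilon_l=-1})/2$. Extend $F$ to $[-1,1]^{\mathbb G}$ by the same formula for $Y_i$, and denote its ordinary partial derivatives by subscripts.

The linear map $\varepsilon\mapsto(Y_i)_i$ has norm at most $d^\eta$. So the ordinary gradient of $F$ has norm at most $d^{4\eta}$, and its Hessian has norm at most $d^{-1/2+5\eta}$. Discrete derivatives are averages of ordinary ones over edges and squares. Taylor's formula therefore gives, for $l\ne m$,
$$\partial_lF=F_l+O(d^{-1/2+5\eta}),\qquad\partial_l\partial_mF=F_{lm}-\varepsilon_lF_{llm}-\varepsilon_mF_{lmm}+O(d^{-3/2+7\eta}).$$
Here $F_{llm}=d^{-1/2}\sum_i\chi_i(m)\nabla^3g(Y_i)[u_l,u_l,u_m]$. Parseval's identity gives $\sum_mF_{llm}^2\le d^{-2+12\eta}$. Also $\partial_l\partial_lF=0$. Bounding the correction matrices in Frobenius norm, we get, everywhere on the cube,
$$|\partial F|\le Cd^{5\eta},\qquad\|(\partial_l\partial_mF)_{l,m}\|\le Cd^{-1/2+7\eta}.\tag{16}$$

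**Mean and variance.** The function $F$ is unchanged when $\varepsilon$ is multiplied by a character. Hence $\mathbb E\,\partial_lF=0$ for $l\ne0$.

On the spectra of $g$, $g^2$ and $\nabla g$ we have $\zeta_0=1$. By (2) and Lemma 4, their means at $Y_0$ are within $O(d^{-1+5\eta})$ of their Gaussian means. Since $\mathbb EF_0=\sqrt d\,u_0\cdot\mathbb E\nabla\tilde g(Y_0)$, it follows that $\mathbb E\,\partial_0F=O(d^{-1/2+5\eta})$.

By (9) and Lemma 4,
$$\operatorname{Var}(F+S)=\sigma^2(g)-|\mu|^2+d(\mu\cdot u_0)^2+O(d^{-1/3}).$$
Also $\operatorname{Var}S=d(\mu\cdot u_0)^2$ and $\operatorname{Cov}(F,S)=\sqrt d\,(\mu\cdot u_0)\,\mathbb E\,\partial_0F$. Consequently,
$$\sqrt d\,\mathcal E(g)=F+S+O(d^{-1/3}),\qquad s^2:=\mathbb EF^2=\sigma^2(g)-|\mu|^2+O(d^{-1/3}).\tag{17}$$

**Normal approximation.** We use two standard facts about a function $F'$ on the cube.

First, if $F'$ is real and $|\partial F'|\le K$ everywhere, then $\mathbb Ee^{x(F'-\mathbb EF')}\le e^{Cx^2K^2}$ for all real $x$ [6, Section 5.2].

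Second, let $\mathsf T_r$ be the noise operator, the averaging operator that multiplies Walsh terms of degree $j$ by $r^j$. Comparing Walsh coefficients gives the covariance identity [5]
$$\mathbb E[FF']=\sum_l\mathbb E[G_l\,\partial_lF'],\qquad G_l=\int_0^1\mathsf T_r\partial_lF\,dr.\tag{18}$$

Since $\partial_m\mathsf T_r=r\mathsf T_r\partial_m$, the vector $G$ and its discrete Jacobian also satisfy the bounds (16). Moreover, $\mathbb EG_l=\mathbb E\,\partial_lF$. Put $\Theta=G\cdot\partial F$, so that $\mathbb E\Theta=s^2$. The product rule
$$\partial_m(F'F'')=F'\partial_mF''+F''\partial_mF'-2\varepsilon_m\,\partial_mF'\,\partial_mF''$$
and (16) give $|\partial\Theta|\le Cd^{-1/2+14\eta}$.

Thus $\Theta$, $G_l$ and $\partial_lF$ all have discrete gradients of norm at most $d^{-2/5}$. By the first fact, outside an event of probability $e^{-d^{1/3}}$,
$$|\Theta-s^2|,\ \max_l|G_l|,\ \max_l|\partial_lF|\ \le\ d^{-1/5}.\tag{19}$$

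Let $\omega=1\pm\varepsilon_0$ and $m(z)=\mathbb E[\omega e^{zF}]$. This is the moment generating function of $F$ given $\varepsilon_0=\pm1$. Let $|z|\le d^\eta$. Under (19), for $l\ne0$,
$$\partial_l(\omega e^{zF})=\omega e^{zF}\big(z\,\partial_lF+O(|z\,\partial_lF|^2)\big),$$
and $|\partial_0(\omega e^{zF})|\le C|e^{zF}|$. Hence, under (19),
$$\sum_lG_l\,\partial_l(\omega e^{zF})=s^2z\,\omega e^{zF}+O(d^{-1/5+12\eta})|e^{zF}| .$$
The complementary event contributes negligibly, by Cauchy–Schwarz and the bound $\mathbb E|e^{zF}|^2\le e^{Cd^{12\eta}}$. Since $\mathbb E|e^{zF}|\ge1$, identity (18) yields
$$|m'(z)-s^2z\,m(z)|\le d^{-1/6}\,\mathbb E|e^{zF}|.\tag{20}$$

For real $z$, average (20) over the two choices of $\omega$ and integrate. This gives $\mathbb Ee^{zF}\le2e^{s^2z^2/2}$. Integrating (20) again, along the real and imaginary axes, gives for real $|x|\le d^\eta$
$$m(x)=e^{s^2x^2/2}\big(1+O(d^{-1/7})\big),\qquad m(\mathrm ix)=e^{-s^2x^2/2}+O(d^{-1/7}).\tag{21}$$

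### E.3 Completing the proof

Now average over $\varepsilon_0$ and $\mathbf D_2$. The variable $S=\varepsilon_0\sum_m\delta_m\,\mu\cdot v_m$ is a Rademacher sum of variance $|\mu|^2$. So $\mathbb Ee^{xS}\le e^{|\mu|^2x^2/2}$. By (2), applied to $\mathbf V$, we also have $\mathbb Ee^{\mathrm ixS}=e^{-|\mu|^2x^2/2}+O(d^{-1/2})$ for $|x|\le d^\eta$. In this range, (17) and (21) give
$$\mathbb E\big[\mathbf 1_\Omega\,e^{x\sqrt d\,\mathcal E(g)}\big]\le2e^{\sigma^2(g)x^2/2},\qquad\mathbb Ee^{\mathrm ix\sqrt d\,\mathcal E(g)}=e^{-\sigma^2(g)x^2/2}+O(d^{-1/7}).\tag{22}$$

Let $\sigma_1=\sigma(g)+1/B$ and $0\le\lambda\le B$. Chernoff's bound with $x=\pm\lambda/\sigma_1$ gives
$$\Pr\big(\sqrt d\,|\mathcal E(g)|>\lambda\sigma_1\big)\le4e^{-\lambda^2/2}+e^{-d^\eta}.$$

Pass from $g$ to $f$ by (15). Then remove the truncation and the conditioning on flat $\mathbf V$. The exceptional events have total probability at most $e^{-d^{c'}}$ for some $c'>0$. For sufficiently small $c$, this proves (c). The second formula in (22), with the same steps, proves (d). ∎
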